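# Learning Top-Down Tree Transducers with Regular Domain Inspection from Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inference of a deterministic top-down tree transducer (DTop) from input-output examples, on a regular domain known to the learner. Boiret, Lemay and Niehren (2016) gave a canonical form for such transducers, and identified it from a sample polynomial in the number of residuals of the target. This number can be exponential in the size of the transducer and its domain automaton. We remove the exponential. If the canonical transducer has $n$ states and the domain is given by a possibly nondeterministic tree automaton $A$, then $(n+2)^2|A|$ examples suffice for a polynomial-time learner. The same number of examples yields a correct DTop when $n$ counts the states of any compatible transducer for the target, earliest or not. In contrast, the class cannot be learned from queries in polynomial time unless P = NP.

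**Keywords:** Tree Transducers, Characteristic Samples, Normal Form, Query Learning

## 1. Introduction

A program that converts XML or JSON documents is usually written for a known input schema. One would like to infer such a program from the schema and a few converted documents. In the model of Gold (1978), this calls for a polynomial-time learner and, for each target, a small *characteristic sample*: the learner must succeed on every sample that contains it.

For subsequential word transducers this is achieved by Ostia (Oncina et al., 1993). Lemay et al. (2010) obtained such a learner for DTops whose domain has a top-down deterministic automaton, using the earliest normal form of Engelfriet et al. (2009). Boiret et al. (2016) extended it to all regular domains (see also Boiret, 2016). On such a domain, the same information may be stored in several subtrees. Their canonical transducer $can(\tau)$ reads it from the leftmost subtree from which a DTop can extract it. Their learner (Theorem 15 of that paper) finds this subtree by exploring all alternatives, including the useless ones. As they point out, its sample is therefore polynomial in the number of residuals of $\tau$, which can be exponential in the size of $can(\tau)$. We know of no later improvement.

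In this paper we identify $can(\tau)$ in polynomial time from $(n+2)^2|A|$ examples, where $n$ is its number of states and $A$ is any tree automaton for the domain (Theorem 12). The automaton is never determinized. To obtain some correct DTop, $n$ may be taken from any compatible transducer. Earliest transducers can be exponentially larger than these, so this also improves the bound of Lemay et al. (2010). We then turn to the extension to query learning suggested by Boiret et al. (2016), and show that it cannot run in polynomial time unless P = NP (Theorem 14).

The learner first identifies $\tau$ by a transducer that reads runs of $A$. For this it replaces largest common prefixes by a notion of rank for tree-valued functions. It then uses that transducer as its own teacher, and searches for a DTop among the residuals visited by the sample.

Several ingredients have known origins. Reading runs is the usual treatment of look-ahead (Engelfriet, 1977; Maneth and Seidl, 2020). Our equivalence test adapts the checking of Herbrand equalities by Müller-Olm et al. (2005). Our rank plays the role of the Hankel rank in learning multiplicity automata (Beimel et al., 2000; Marušić and Worrell, 2015). It is related to anti-unification (Plotkin, 1970) and to free hulls of words (Berstel et al., 1979). Taking candidate states from a sample goes back to Angluin (1981), and tracing a counterexample to a false rule to Shapiro (1983) and Angluin (1987b).

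### Running Example

Fix $m\ge1$. A document stores a bit $b$ twice, once encoded and once in clear:

$$doc\big(key_{w_1}(\cdots key_{w_m}(pos_j(a,a'))\cdots),\ b\big),\qquad b=w_j\oplus a\oplus a'.$$

Here $w\in\{0,1\}^m$, $1\le j\le m$ and $a,a'\in\{0,1\}$. These documents have a deterministic bottom-up automaton of size $O(m^2)$. The transformation $\tau_{bit}$ returns $b$.

The left subtree determines $b$. A DTop cannot extract it there, since one output node would have to depend on both children of $pos_j$. So $can(\tau_{bit})$ reads the right subtree, and has two states. But each key $w$ leaves a different residual function on the trees $pos_j(a,a')$. The earlier bound is thus at least $2^m$, while ours is $O(m^2)$.

## 2. Top-Down Tree Transducers

Let $F$ and $G$ be ranked alphabets. We write $\mathcal T_G(Y)$ for the terms over $G$ with variables in $Y$, and $\mathcal T_G$ for the ground terms.

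A *path* $f_1i_1\cdots f_li_l$ leads from a root labelled $f_1$ to its $i_1$-th child, and so on. A *labelled path* is a path followed by a symbol, which prescribes the label of the node reached. For $w$ of either kind, $s\models w$ says that $w$ can be followed in $s$. In that case $w^{-1}s$ is the subtree reached, and otherwise it is undefined. We put $w^{-1}D=\{w^{-1}s\mid s\in D,\ s\models w\}$, and say that $w$ *occurs in* $D$ if this set is nonempty. For a function $\varphi$, we write $v^{-1}\varphi$ for $s\mapsto v^{-1}(\varphi(s))$.

Throughout, $D\subseteq\mathcal T_F$ is regular and nonempty, and $\tau:D\to\mathcal T_G$. The *residual* $(u,v)^{-1}\tau$ consists of the pairs $(u^{-1}s,v^{-1}\tau(s))$ with $s\in D$ and both components defined.

**Definition 1** *A DTop $M$ consists of a finite set $Q$ of states, an axiom $ax\in\mathcal T_G(Q\times\{x_0\})$, and rules $rhs(q,f)\in\mathcal T_G(Q\times\{x_1,\dots,x_k\})$ for some states $q$ and symbols $f$, where $k$ is the arity of $f$.*

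A leaf $(q,x_i)$ is a *call*, written $q\langle x_i\rangle$. The tree $[\![q]\!](f(s_1,\dots,s_k))$ is obtained from $rhs(q,f)$ by replacing each call $q'\langle x_i\rangle$ with $[\![q']\!](s_i)$. The tree $[\![M]\!](s)$ is obtained likewise from the axiom. The size $|M|$ counts the states and the nodes of the axiom and rules.

We say that $M$ *defines* $\tau$ if $[\![M]\!]$ agrees with $\tau$ on $D$. The pair $(M,D)$ is then a DTop with regular domain inspection. A residual is *definable* if it is a restriction of the function of some DTop.

Let $M$ define $\tau$. The pair $(\varepsilon,v)$ is *aligned in* $q$ if the axiom has $q\langle x_0\rangle$ at $v$. If $(u,v)$ is aligned in $q$, $uf$ occurs in $D$, and $rhs(q,f)$ has $q'\langle x_i\rangle$ at $v'$, then $(ufi,vv')$ is aligned in $q'$. By induction, a pair $(u,v)$ aligned in $q$ satisfies

$$v^{-1}\tau(s)=[\![q]\!](u^{-1}s)\quad\text{for all }s\in D\text{ with }s\models u.\tag{1}$$

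**Definition 2** *A DTop defining $\tau$ is* compatible *if, for each state $q$, the language $u^{-1}D$ is the same for all pairs $(u,v)$ aligned in $q$.*

Let $out(w)$ be the largest common prefix of the trees $\tau(s)$ with $s\models w$. It has a *hole* at each topmost position where their labels disagree. The states of the canonical transducer $can(\tau)$ are the residuals reached by the following construction.

- The axiom is $out(\varepsilon)$, with a call to $(\varepsilon,v)^{-1}\tau$ at each hole $v$.
- If $uf$ occurs in $D$, the rule of the state $(u,v)^{-1}\tau$ for $f$ is $v^{-1}out(uf)$. At each hole $v'$ it calls $(ufi,vv')^{-1}\tau$ on $x_i$, where $i$ is least such that this residual is definable.

**Proposition 3** (Boiret et al., 2016, Definitions 12–13 and Proposition 14) *If some DTop defines $\tau$, then $can(\tau)$ is a well-defined DTop with finitely many states. It defines $\tau$ and is compatible.*

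By construction, an aligned pair $p$ of $can(\tau)$ is aligned in the state $p^{-1}\tau$.

A *sample* $S$ is a finite subset of the graph of $\tau$, and $\|S\|$ is its total number of nodes. Trees in samples are written out in full. Inside algorithms we represent trees by directed acyclic graphs (DAGs). On DAGs, equality tests and the evaluation of automata and DTops take polynomial time.

## 3. Runs and Equivalence

The domain is given by a nondeterministic automaton $A=(R,\Delta,r_0)$, with transitions $\delta=(r\to f(r_1,\dots,r_k))$. Its size $|A|$ is the sum of $k+1$ over all transitions. The language of state $r$ is $L_r$, and $D=L_{r_0}$. We assume that every state is used in some accepting run. A deterministic bottom-up automaton is put in this format by giving a fresh state $r_0$ copies of the transitions of the final states. We still call the result bottom-up deterministic.

Runs are trees over $\Delta$. Where a tree over $F$ is expected, a run stands for the tree it reads. A *run transducer* is a DTop with input alphabet $\Delta$. It *computes* $\tau$ if it maps each accepting run $\rho$ to $\tau(\rho)$. Any DTop over $F$ can be viewed as a run transducer.

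For each $r$, fix a smallest run $e_r$ from $r$, in such a way that its subruns are again of this form. These runs have height at most $|R|$ and are computable as DAGs in polynomial time. Let $\theta$ be their largest size. This is the analogue of the thickness of a grammar (Wakatsuki and Tomita, 1993).

For $\delta$ as above, let $\bar\delta=\delta(e_{r_1},\dots,e_{r_k})$. The *step* $\delta_i$ from $r$ to $r_i$ is the context obtained from $\bar\delta$ by removing its $i$-th subtree. A *chain* is a composition of steps with matching states. A *comb* is a run $c[\bar\delta]$ with $c$ a chain, and its *length* is the number of steps in $c$. A comb of length $\ell$ has at most $(\ell+1)|A|\theta$ nodes, and a DAG of size $O((\ell+1)|A|)$.

We will also select parts of an output. Let $t$ be a term with calls and $w$ a possibly labelled path. If following $w$ in $t$ meets a call $q\langle x_i\rangle$ with a suffix $w'$ left, put $t{\downarrow}w=(q,w')\langle x_i\rangle$. Otherwise put $t{\downarrow}w=w^{-1}t$, which may be undefined. Here $(q,w)$ is a new state with rules $rhs(q,f){\downarrow}w$. We identify $(q,\varepsilon)$ with $q$, and $((q,v),w)$ with $(q,vw)$. By induction, $[\![(q,w)]\!]$ and $w^{-1}[\![q]\!]$ coincide as partial functions on the domain of $[\![q]\!]$.

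**Lemma 4** *Given $A$, run transducers $K,K'$, and possibly labelled paths $w,w'$, one can decide in polynomial time whether $w^{-1}[\![K]\!](\rho)$ and $w'^{-1}[\![K']\!](\rho)$ are defined and equal for all accepting runs $\rho$. If not, one finds a comb of polynomial length on which this fails.*

**Proof** Take the state sets of $K$ and $K'$ disjoint. Let $Y_r$ be the set of states called at the end of some chain from $r_0$ to $r$. These sets are found by graph search on pairs $(q,r)$. Both transducers are defined on all accepting runs exactly when each $q\in Y_r$ has a rule for each transition $\delta$ from $r$. A missing rule gives a short witness $c[\bar\delta]$.

We run this test, replace the axioms by $ax{\downarrow}w$ and $ax'{\downarrow}w'$, and run it again. If a new axiom is undefined, $e_{r_0}$ is a witness. The new states involve only suffixes of $w$ and $w'$. We may thus assume that $w=w'=\varepsilon$, and that each $q\in Y_r$ is defined on all runs from $r$.

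Running both transducers on a chain $c$ from $r_0$ to $r$ gives an equation $E_c$ between two terms of $\mathcal T_G(Y_r)$. Say that a run $\rho$ from $r$ *satisfies* an equation if the valuation $q\mapsto[\![q]\!](\rho)$ does. So $\rho$ satisfies $E_c$ exactly when $K$ and $K'$ agree on $c[\rho]$.

We process a queue of chains, starting with the empty one. A chain $c$ ending in $r$ is discarded if the equations already stored at $r$ are not unifiable, or if their most general unifier solves $E_c$. Otherwise we store $E_c$ at $r$ and queue all chains $c\delta_i$. Each stored equation either destroys unifiability or binds one more variable. Hence at most $|Y_r|+1$ equations are stored at $r$. All chains have polynomial length, all equations have polynomial DAGs, and unification takes polynomial time (Paterson and Wegman, 1978).

Finally, we compare $K$ and $K'$ on all combs $c[\bar\delta]$ with $E_c$ stored. Suppose they always agree. We show by induction that every run $\delta(\rho_1,\dots,\rho_k)$ from $r$ satisfies every $E_c$ stored at $r$.

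By induction, $\rho_i$ satisfies the equations stored at $r_i$, and hence $E_{c\delta_i}$. So $E_c$ is satisfied by each $\delta_i[\rho_i]$, and also by $\bar\delta$. Encode a tree injectively as the formal sum of its labelled paths. Each call reads only one child, so the difference between the two sides of $E_c$ has the form $d_0+\sum_i d_i(\rho_i)$. It vanishes at $(e_{r_1},\dots,e_{r_k})$, and also when a single $e_{r_i}$ is replaced by $\rho_i$. Thus $d_i(\rho_i)=d_i(e_{r_i})$ for all $i$, and the difference vanishes at $(\rho_1,\dots,\rho_k)$.

The equation of the empty chain is stored or trivial, so all accepting runs satisfy it. ■

We will apply the lemma with other states as root. We will also apply it to the product automaton for $\{s\in D\mid s\models u\}$, whose runs project to runs of $A$.

## 4. Rank and Faithful Sets

One could try to learn an earliest run transducer by the method of Lemay et al. (2010). But largest common prefixes can require exponentially many examples.

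**Example 1** *Let $D$ consist of the words of length $m$ over unary symbols $a,b$, followed by a leaf $\#$. Take the axiom $q\langle x_0\rangle$ and the rules*

$$\begin{array}{lll}
q(a(x_1))\to g(q\langle x_1\rangle,z\langle x_1\rangle)& q(b(x_1))\to g(z\langle x_1\rangle,q\langle x_1\rangle)& q(\#)\to1\\
z(a(x_1))\to g(z\langle x_1\rangle,z\langle x_1\rangle)& z(b(x_1))\to g(z\langle x_1\rangle,z\langle x_1\rangle)& z(\#)\to0.
\end{array}$$

*The output is a complete binary tree with a single $1$, at the leaf addressed by the input. Its $2^m$ leaves give different states of the earliest transducer. A sample that omits even one word has the wrong largest common prefix.*

We therefore measure tree-valued functions differently. Fix a nonempty set $L$. The functions $L\to\mathcal T_G$ form an algebra, in which the symbols of $G$ act pointwise. Let $\langle Z\rangle$ be the subalgebra generated by $Z$. Every subalgebra contains all constant functions.

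A function has at most one decomposition $g(\varphi_1,\dots,\varphi_k)$, and repeated decomposition terminates. An element of a subalgebra $U$ is *basic* if it has no decomposition with all $\varphi_i\in U$. By induction, each element of $U$ is the value of a unique term over the basic elements. Every generating set of $U$ contains these elements, and we write $\dim U$ for their number.

**Definition 5** *The* rank *$\operatorname{rk}\Phi$ of a finite tuple $\Phi$ of functions is the least size of a set $Z$ with $\Phi\subseteq\langle Z\rangle$. A subalgebra is* tight *for $\Phi$ if it contains $\Phi$ and has dimension $\operatorname{rk}\Phi$.*

**Lemma 6** *There is a least subalgebra $hull(\Phi)$ that is tight for $\Phi$. If $U$ is tight for some tuple $\Psi$ and contains $\Phi$, then $hull(\Phi)\subseteq U$.*

**Proof** Let $U,V$ have finite dimension, and let $W=\langle U\cup V\rangle$. An element that is basic in $U\cap V$ or in $W$ is basic in $U$ or in $V$. An element that is basic in both $U\cap V$ and $W$ is basic in both $U$ and $V$. Therefore

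$$\dim(U\cap V)+\dim W\le\dim U+\dim V.$$

Let $U$ be as in the statement and let $V$ be tight for $\Phi$. As $W$ contains $\Psi$, we have $\dim W\ge\dim U$. So $U\cap V$ is tight for $\Phi$.

Taking $\Psi=\Phi$ shows that the subalgebras tight for $\Phi$ are closed under intersection. There are finitely many of them: each basic element must occur in the term of some $\varphi\in\Phi$, so it has the form $v^{-1}\varphi$. Hence a least one exists. Taking $V=hull(\Phi)$ gives the second claim. ■

The *pattern* of $\Phi$ is the tuple of terms that expresses $\Phi$ over the basic elements of $hull(\Phi)$. These elements are regarded as variables, numbered by first occurrence. There are $\operatorname{rk}\Phi$ of them.

**Lemma 7** *If $L$ is finite and $\Phi$ is given by its table of values, its pattern is computable in polynomial time.*

**Proof** Form the acyclic graph whose vertices are the total nonconstant functions $v^{-1}\varphi$ with $\varphi\in\Phi$. It has an edge from $g(\varphi_1,\dots,\varphi_k)$ to each nonconstant $\varphi_i$. Its sinks are the vertices without a decomposition.

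By induction along the graph, a vertex lies in $\langle Z\rangle$ exactly when all paths from it to a sink meet $Z$. So the tight subalgebras are those generated by the minimum vertex cuts between $\Phi$ and the sinks, where cuts may contain endpoints. A maximum flow computation gives the minimum cut $Z_0$ closest to $\Phi$ (Ford and Fulkerson, 1962). Every path from $Z_0$ to a sink meets every minimum cut. Hence $\langle Z_0\rangle=hull(\Phi)$, and the pattern is read off by decomposing $\Phi$ down to $Z_0$. ■

Restricting functions to a nonempty set $B\subseteq L$ cannot raise their rank. We call $B$ *faithful* for $\Psi$ if $\operatorname{rk}(\Psi|_B)=\operatorname{rk}\Psi$. Supersets of faithful sets are faithful.

**Lemma 8**

1. *If $B$ is faithful for $\Psi$, then restriction to $B$ is injective on $\langle\Psi\rangle$, and every tuple $\Phi$ from $\langle\Psi\rangle$ has the same pattern as $\Phi|_B$.*
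2. *Otherwise there is an $s\in L$ such that $\Psi(s)$ is not an instance of the pattern of $\Psi|_B$. Adding any such $s$ to $B$ raises the rank of $\Psi|_B$.*

**Proof** (1) Let $U=hull(\Psi)$. The subalgebra $U|_B$ contains $\Psi|_B$ and is generated by the restrictions of the $\operatorname{rk}\Psi$ basic elements of $U$. By faithfulness, it is tight for $\Psi|_B$, and these restrictions are distinct and basic. Hence restriction is an isomorphism from $U$ to $U|_B$. By Lemma 6, the hulls of $\Phi$ and $\Phi|_B$ lie in $U$ and $U|_B$ respectively. Each is thus determined inside its algebra, as the least subalgebra of minimum dimension containing the tuple. So the isomorphism maps one to the other.

(2) If all tuples $\Psi(s)$ were instances, the matching substitutions would define $\operatorname{rk}(\Psi|_B)$ functions on $L$ that generate $\Psi$. Then $B$ would be faithful. If adding $s$ leaves the rank unchanged, then $B$ is faithful for $\Psi|_{B\cup\{s\}}$. By (1) the pattern is unchanged too, so $\Psi(s)$ is an instance of it. ■

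Now let $M$ be any DTop with $n$ states that defines $\tau$. Let $\Psi_r$ list the functions $[\![q]\!]|_{L_r}$, for the states $q$ called at the end of some chain from $r_0$ to $r$. These functions are total. For such a chain $c$, define

$$\tau_c:L_r\to\mathcal T_G,\qquad\tau_c(s)=\tau(c[s]).$$

Running $M$ on $c$ shows that $\tau_c\in\langle\Psi_r\rangle$.

**Proposition 9** *Each $\Psi_r$ has a faithful set $B_r$ that contains $e_r$ and consists of at most $n+1$ combs, of length polynomial in $|M|+|A|$.*

**Proof** Start with $B=\{e_r\}$, and apply Lemma 8(2) until $B$ is faithful. As $\operatorname{rk}\Psi_r\le n$, at most $n$ trees are added.

At every stage, $\Psi_r(e_r)$ is an instance of the current pattern. So the pattern has height at most $|M||R|$. Being an instance is a conjunction of conditions of two kinds: some $[\![q]\!](s)$ satisfies a labelled path, or two subtrees $v^{-1}[\![q]\!](s)$ and $v'^{-1}[\![q']\!](s)$ are equal. The height of the pattern bounds the length of all these paths. One condition fails somewhere on $L_r$. Lemma 4, with root $r$, gives a comb of polynomial length on which it fails, and we add that comb. ■

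## 5. Learning on Runs

**Proposition 10** *There is a polynomial-time algorithm with the following property. Let $M$ be any DTop with $n$ states that defines $\tau$. Then there is a sample $S_1$ such that, given $A$ and any sample $S\supseteq S_1$, the algorithm returns a run transducer computing $\tau$. The sample $S_1$ has at most $(n+1)^2|A|$ examples, whose inputs are combs of length polynomial in $|M|+|A|$.*

**Proof** *Choice of chains.* The algorithm maintains a list $C_r$ of *kept* chains for each $r$, initially empty. It processes a queue that initially holds the empty chain. To treat a chain $c$ ending in $r$, with $C_r=(c_1,\dots,c_j)$, it computes the pattern of

$$\Phi=(\tau_{c_1},\dots,\tau_{c_j},\tau_c).$$

If $\operatorname{rk}\Phi=j+1$, it appends $c$ to $C_r$ and queues all chains $c\delta_i$. Otherwise it discards $c$.

Consider first the execution in which all patterns are exact. The functions of the chains in $C_r$ always have rank $|C_r|$ and lie in $\langle\Psi_r\rangle$, so $|C_r|\le n$. Hence at most $1+n(|A|-|\Delta|)$ chains are treated, each of length at most $n|R|$. Let $S_1$ have the following inputs:

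- $c[s]$, for each treated chain $c$ ending in $r$ and each $s\in B_r$;
- $c[\bar\delta]$, for each $c\in C_r$ and each transition $\delta$ from $r$.

Their number is at most $(n+1)(1+n|A|)\le(n+1)^2|A|$.

The actual algorithm applies Lemma 7 to $\Phi|_B$. Here $B$ is the set of all $s\in L_r$ such that $c_1[s],\dots,c_j[s],c[s]$ are inputs of $S$. By induction along the execution, $B\supseteq B_r$, and Lemma 8 shows that the computed pattern is exact. So the two executions coincide.

*States.* A pair $(c,v)$ with $c\in C_r$ is *sound* if $v^{-1}\tau_c$ is total on $L_r$. It then *denotes* this function. The sound pairs are polynomially many, since $v$ must be a path of the sample output $\tau(c[e_r])$. The definition of selection gives the following property.

$(*)$ If a term $t$ over sound pairs denotes $\varphi$, and $v^{-1}\varphi$ is total, then $t{\downarrow}v$ is a term over sound pairs that denotes $v^{-1}\varphi$.

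For each treated chain $c$ we form a term $t_c$ over sound pairs that denotes $\tau_c$. If $c$ was kept, take $(c,\varepsilon)$. Otherwise the pattern of $\Phi$ has $j$ variables. Each of them occurs in the term of some $\tau_{c_l}$, at some path $v$, because $(\tau_{c_1},\dots,\tau_{c_j})$ has rank $j$. Replacing each variable by such a pair $(c_l,v)$ in the last term of the pattern gives $t_c$.

*Rules.* Let $c\in C_r$ and $\delta=(r\to f(r_1,\dots,r_k))$. We build a term $t_{c,\delta}$ that denotes

$$\psi(s_1,\dots,s_k)=\tau_c(f(s_1,\dots,s_k)),\qquad s_i\in L_{r_i}.$$

Running $M$ expresses $\psi$ by a term $\mu$, unknown to the learner, whose calls on $x_i$ are to functions of $\Psi_{r_i}$. For a path $v$ of $\mu$, let $J(v)$ be the set of $i$ for which $v^{-1}\tau_{c\delta_i}$ is nonconstant. Equivalently, $i\in J(v)$ when $v^{-1}\mu$ calls a nonconstant function on $x_i$. So $v^{-1}\psi$ depends only on the arguments in $J(v)$. Since $v^{-1}\tau_{c\delta_i}\in\langle\Psi_{r_i}\rangle$, the injectivity in Lemma 8 allows $J(v)$ to be read from the sample.

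Traverse the sample output $\tau(c[\bar\delta])$ from its root. At path $v$, proceed as follows.

- If $J(v)=\emptyset$, copy the whole subtree.
- If $J(v)=\{i\}$, insert $t_{c\delta_i}{\downarrow}v$, with all calls made on $x_i$.
- If $|J(v)|\ge2$, copy the label and continue with the children.

In the last case $v$ is not a call of $\mu$. So the label is constant, and the traversal stays within $\mu$. By $(*)$, the resulting term $t_{c,\delta}$ denotes $\psi$.

The axiom of the returned transducer is the term of the empty chain, with calls on $x_0$. The rule of $(c,v)$ for $\delta$ is $t_{c,\delta}{\downarrow}v$. By $(*)$, all accessible states are sound. By induction on runs, each computes the function it denotes. No term above is larger than a sample output, so the construction takes polynomial time. ■

## 6. Definable Residuals

Let $H$ be a run transducer computing $\tau$. To obtain a DTop, we must choose which child to read for each part of the output. We do not decide definability of residuals in general. We give a test that never accepts wrongly, and that succeeds when the sample visits suitable states.

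A DTop $M'$ *realizes* a pair $p=(u,v)$ if $[\![M']\!](u^{-1}s)$ and $v^{-1}\tau(s)$ are defined and equal for all $s\in D$ with $s\models u$. Then $p^{-1}\tau$ is definable. Realizing $(\varepsilon,\varepsilon)$ means defining $\tau$.

**Proposition 11** *There is a polynomial-time procedure $realize$ that takes $A$, $H$, a sample $S$, and a pair $p_0=(u_0,v_0)$ with $u_0$ occurring in $D$. It either fails or returns a DTop that realizes $p_0$.*

*For each compatible $M$ with $n$ states defining $\tau$, there is a sample $S_2$ such that, if $S\supseteq S_2$, the procedure succeeds on $(\varepsilon,\varepsilon)$ and on all aligned pairs of $M$. The inputs of $S_2$ are at most $(n+1)|A|$ combs of length at most $n|R|$.*

**Proof** *Candidates.* Let $P$ consist of $p_0$ and all pairs of a path of a sample input and a path of a sample output. A pair $p=(u,v)$ *needs* $f$ if $uf$ occurs in $D$.

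For $s\in u^{-1}D$, choose by a fixed rule a chain $c$ along $u$, from $r_0$ to a state $r$ with $s\in L_r$. Put $val_p(s)=v^{-1}\tau(c[s])$. This value is undefined if the subtree does not exist, or if $s\notin u^{-1}D$. Using $H$, it is computable in polynomial time from a DAG for $s$.

*Rules and claims.* A *permitted rule* for $(p,f)$ is obtained from a subtree of a sample output by replacing some disjoint subtrees with calls $p'\langle x_i\rangle$, where $p'\in P$. Each node $v'$ of the rule makes a *claim* about all trees $s=f(s_1,\dots,s_k)$ on which $val_p$ is defined.

- A node labelled $g$ claims that $val_p(s)\models v'g$.
- A call $p'\langle x_i\rangle$ claims that $v'^{-1}val_p(s)$ and $val_{p'}(s_i)$ are defined and equal.

A claim is determined by $p$, $f$, $v'$ and the label or call. So there are polynomially many claims, although there may be exponentially many rules.

*The procedure.* We maintain a set of refuted claims, initially empty, and repeat the following round.

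Compute the largest set $W\subseteq P$ in which each pair has, for each symbol it needs, a permitted rule with calls in $W$ and no refuted claim. This is done by repeatedly deleting pairs. The existence of a rule is checked bottom-up on each subtree of a sample output. A node is feasible if it admits an unrefuted call into $W$, or if its label claim is unrefuted and all its children are feasible.

If $p_0\notin W$, fail. Otherwise choose such rules, obtaining a DTop $M'$ with states $W$ and axiom $p_0\langle x_0\rangle$. Test whether $M'$ realizes $p_0$ by Lemma 4, on the trees that satisfy $u_0$. The test compares $H$, selected at $v_0$, with the transducer that descends along $u_0$ and then runs $M'$. If it succeeds, return $M'$.

Otherwise we get a counterexample $s$, as a DAG of polynomial size. Let $s_0=u_0^{-1}s$. Unless $val_{p_0}(s_0)$ and $v_0^{-1}\tau(s)$ are defined and equal, no DTop realizes $p_0$, and we fail.

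Call $(p,s')$ an *error* if $p\in W$, $val_p(s')$ is defined, and the state $p$ of $M'$ does not map $s'$ to this value. Thus $(p_0,s_0)$ is an error. At an error $(p,f(s_1,\dots,s_k))$, the pair $p$ needs $f$, so a rule was chosen. Evaluate its claims on this tree. If they all hold, then the value of $val_p$ is the rule with each call $p'\langle x_i\rangle$ replaced by $val_{p'}(s_i)$. One of these $(p',s_i)$ must then be an error, and we descend to it. After polynomially many descents we find a false claim, and mark it refuted.

Each completed round refutes a new claim, so the procedure takes polynomial time.

*The sample.* For each state $q$ of $M$ that has an aligned pair, choose one, $p_q=(u_q,v_q)$, with $u_q$ shortest. Graph search on pairs $(q,r)$ shows that $u_q$ has length at most $n|R|$. For each $u\in\{\varepsilon\}\cup\{u_q\}_q$ and each $f$ with $uf$ occurring in $D$, put into $S_2$ an example whose input is a comb along $u$ satisfying $uf$. This gives at most $(n+1)|A|$ examples.

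Let $S\supseteq S_2$. Then each $p_q$ is in $P$. By (1), $val_{p_q}$ is the restriction of $[\![q]\!]$ to $u_q^{-1}D$. If $p_q$ needs $f$, rename each state $q'$ in $rhs(q,f)$ to $p_{q'}$. The example for $u_qf$ shows that this rule is permitted. Its claims are true, because compatibility gives $s_i\in(u_qfi)^{-1}D=u_{q'}^{-1}D$ for each call $q'\langle x_i\rangle$. True claims are never refuted, so all pairs $p_q$ belong to $W$ in every round.

A pair $p_0$ aligned in $q$ has the same function $val$ as $p_q$, needs the same symbols, and can use the same rules. The pair $(\varepsilon,\varepsilon)$ can use, for $f$, the axiom of $M$ with each $q\langle x_0\rangle$ replaced by the renamed $rhs(q,f)$. In both cases $p_0$ always belongs to $W$ and is realized by some DTop. So the procedure cannot fail. ■

**Example 2** *For $\tau_{bit}$, the procedure fails on $(doc1,\varepsilon)$ whatever the sample, since that residual is not definable. It succeeds on $(doc2,\varepsilon)$ once both outputs occur in the sample. Of the $2^m$ residuals below the keys, only those visited by the sample become candidates.*

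## 7. Learning from Examples

We can now prove the main result. As in Boiret et al. (2016), the learner is partial: it may return nothing on an insufficient sample.

**Theorem 12** *There is an algorithm $learn(A,S)$, running in time polynomial in $|A|+\|S\|$, with the following property. Let $A$ be a nondeterministic automaton for $D$, and let $M$ be a compatible DTop with $n$ states that defines $\tau$. Then there is a sample $char(M,A)$ of at most*

$$(n+2)^2\,|A|$$

*examples such that, for every sample $S$ of $\tau$ containing it:*

1. *$learn(A,S)$ is a DTop that defines $\tau$;*
2. *if $M=can(\tau)$, then $learn(A,S)=M$ up to the names of states.*

*The inputs of $char(M,A)$ are combs of length polynomial in $|M|+|A|$, with one exception. If $M=can(\tau)$ and $A$ is not bottom-up deterministic, up to $n-1$ inputs, which separate different languages $u^{-1}D$, may be larger.*

**Proof** *The learner.* Compute $H$ by Proposition 10. Then attempt the construction of $can(\tau)$ from Section 2, breadth first, representing each state by the first pair $(u,v)$ that reaches it. This requires three operations.

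- **Prefixes.** To compute $out(\varepsilon)$ or $v^{-1}out(uf)$, evaluate $H$ on one suitable input. Traverse the relevant part of the output from the top. At each node, test by Lemma 4 whether all suitable inputs give the same label. If not, place a hole.
- **Choice of child.** At a hole $v'$ of a rule, take the least $i$ for which $realize$ succeeds on $(ufi,vv')$.
- **Equality of states.** Identify pairs $p,p'$ if the partial functions $val_p$ and $val_{p'}$ agree, also in definedness, on all subtrees of sample inputs.

The attempt is given a polynomial time limit, fixed below. If it produces a DTop that agrees with $H$ according to Lemma 4, return that DTop. Otherwise return the result of $realize$ on $(\varepsilon,\varepsilon)$. On insufficient samples, the whole computation is stopped when it exceeds the time bound valid for sufficient ones.

If $S\supseteq S_1\cup S_2$, Propositions 10 and 11 give statement 1. For $M\ne can(\tau)$ we take $char(M,A)=S_1\cup S_2$.

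*Separating states.* Let $M=can(\tau)$, whose states are distinct partial functions. As long as two states agree on all trees chosen so far, choose a tree on which they differ. Each choice splits a class of states, so at most $n-1$ trees are chosen. Each lies in the domain of some state $q$. We place it at the end of a suitable chain along $u_q$, and let $S_3$ be the resulting set of examples. Put $char(M,A)=S_1\cup S_2\cup S_3$. It has at most

$$(n+1)^2|A|+(n+1)|A|+n\le(n+2)^2|A|$$

examples.

If two states have the same domain, that domain is a union of languages $L_r$. Lemma 4 then supplies a separating comb of polynomial length. Suppose instead that $s$ belongs to just one of the two domains and that $A$ is bottom-up deterministic. Let $\delta$ be the root transition of a run on $s$. The deterministic automaton reaches the same state on $s$ and on $\bar\delta$, so $\bar\delta$ separates the domains as well. This proves the assertion about inputs.

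*Correctness of the attempt.* Let $S\supseteq char(M,A)$. We show by induction that the attempt follows the construction of $can(\tau)$, so that it creates only aligned pairs of $M$.

Prefixes are exact because $H$ computes $\tau$. At a hole, let $i$ be the canonical index. For $j<i$ the residual is not definable, so $realize$ fails. For $i$ the pair is aligned in $M$, so $realize$ succeeds by Proposition 11. Finally, an aligned pair $p$ satisfies $val_p=p^{-1}\tau$. Thanks to $S_3$, two such pairs are identified exactly when they represent the same state.

*Running time.* The pairs $p_q$ are distinct and occur in $S$, so $n\le\|S\|^2$. The axiom and each rule are no larger than some sample output. The pairs created therefore have polynomial length, and the attempt performs polynomially many operations of polynomial cost. This gives one polynomial in $|A|+\|S\|$, independent of $\tau$, which we take as the time limit. Statement 2 follows. ■

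Apart from the stated exception, each input has size at most $\theta$ times a polynomial in $|M|+|A|$. If $M$ does not copy, the total size of these examples is thus polynomial in $|M|+|A|+\theta$. Some dependence on $\theta$ is unavoidable, since the smallest tree of $D$ can be exponential in $|A|$.

In the setting of Lemay et al. (2010), no condition on the transducer remains.

**Corollary 13** *Let $A$ be top-down deterministic, and let any DTop with $n$ states define $\tau$. Then there is a sample of at most $(n|R|+2)^2|A|$ examples such that $learn$ returns a DTop defining $\tau$ on every sample containing it.*

**Proof** The product of the DTop with $A$ is compatible, since $u^{-1}D=L_r$ for every pair $(u,v)$ aligned in a state $(q,r)$. ■

For Example 1 this is polynomial in $m$, although the earliest transducer has at least $2^m$ states.

## 8. Learning from Queries

In the model of Angluin (1987a), the learner receives $A$ and may ask for values $\tau(s)$. It may also propose a DTop. If the proposal does not define $\tau$, it receives a tree of $D$ on which the proposal is wrong or undefined.

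**Theorem 14** *Unless P = NP, no such learner always finds a DTop defining $\tau$ in time polynomial in $|A|$, $|can(\tau)|$ and the size of the largest counterexample. This holds for fixed alphabets, finite domains and bottom-up deterministic $A$.*

**Proof** Take a formula with $m\ge1$ variables and clauses $C_1,\dots,C_l$, where $l\ge1$ and no clause is a tautology. Write assignments as words $\alpha\in\{1,2\}^m$. The tree $s(\alpha,j,b)$ has a spine of $m$ binary nodes labelled $f$. From the $i$-th of them, the spine continues to child $\alpha_i$, and the other child is a leaf $b\in\{0,1\}$. The spine ends in the unary tree $h^j(\#)$. Put

$$D=\{s(\alpha,j,b)\mid\alpha\text{ falsifies }C_j,\ b\in\{0,1\}\},\qquad\tau(s(\alpha,j,b))=b.$$

All these trees have linear size. A deterministic bottom-up automaton of polynomial size recognizes $D$ by remembering $j$, $b$ and the current level. The root transition determines $b$, so a run transducer $H$ for $\tau$ is immediate.

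Suppose that a DTop defines $\tau$. The output alphabet is $\{0,1\}$, so its axiom and rules are constants or single calls. Following its rules for $f$ for at most $m$ steps gives a sequence of directions. Extend it, if necessary, to some $\beta\in\{1,2\}^m$. If $\beta$ falsified a clause $C_j$, the DTop would behave identically on $s(\beta,j,0)$ and $s(\beta,j,1)$, since it would never leave the spine. Hence $\beta$ satisfies the formula.

Conversely, let $\beta$ satisfy the formula. A DTop that follows $\beta$ leaves the spine of every tree of $D$, and so reads $b$. Thus $can(\tau)$ exists. None of its states reached through $f$-nodes can read $h$, because the residual there would not be a function. Its calls therefore occur only in the axiom and in rules for $f$. Its states lie along one path, so $|can(\tau)|=O(m)$.

Now simulate the supposed learner for the polynomial time it needs in the satisfiable case. Values of $\tau$ are immediate, and proposals are answered using $H$ and Lemma 4. The formula is satisfiable exactly when the simulation returns a DTop that agrees with $H$. This decides satisfiability in polynomial time. ■

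The same proof shows that, unless P = NP, no algorithm converts $A$ and $H$ into a DTop in time polynomial in $|A|+|H|+|can(\tau)|$. Complete knowledge of $\tau$ is therefore not enough, which explains why Section 6 uses the sample a second time.

## 9. Conclusions

The canonical DTop on a regular domain can be identified in polynomial time from a number of examples quadratic in its number of states and linear in the size of a nondeterministic domain automaton. The number of residuals plays no role. Queries cannot replace these examples in polynomial time unless P = NP.

We leave two questions open. Proposition 10 identifies $\tau$ from a number of examples polynomial in the size of an arbitrary DTop, but the conversion into a DTop uses compatibility. Can this condition be dropped on all regular domains, as it can on top-down deterministic ones? And can the learner remain polynomial when sample outputs are given as DAGs? This would make the total size of the sample small for copying transducers too.

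## References

D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51(1):76–87, 1981.

D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987a.

D. Angluin. Learning k-bounded context-free grammars. Technical report, Yale University, 1987b.

A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.

J. Berstel, D. Perrin, J.-F. Perrot, and A. Restivo. Sur le théorème du défaut. *J. Algebra*, 60(1):169–180, 1979.

A. Boiret. *Normalization and Learning of Transducers on Trees and Words*. PhD thesis, Université de Lille, 2016.

A. Boiret, A. Lemay, and J. Niehren. Learning top-down tree transducers with regular domain inspection. In *ICGI 2016*, JMLR W&CP 57, p. 54–65.

J. Engelfriet. Top-down tree transducers with regular look-ahead. *Mathematical Systems Theory*, 10:289–303, 1977.

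J. Engelfriet, S. Maneth, and H. Seidl. Deciding equivalence of top-down XML transformations in polynomial time. *J. Comput. Syst. Sci.*, 75(5):271–286, 2009.

L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

A. Lemay, S. Maneth, and J. Niehren. A learning algorithm for top-down XML transformations. In *PODS 2010*, p. 285–296.

S. Maneth and H. Seidl. When is a bottom-up deterministic tree translation top-down deterministic? In *ICALP 2020*. Extended version: arXiv:2503.21329.

I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *JMLR*, 16, 2015.

M. Müller-Olm, O. Rüthing, and H. Seidl. Checking Herbrand equalities and beyond. In *VMCAI 2005*.

J. Oncina, P. García, and E. Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Trans. Pattern Anal. Mach. Intell.*, 15(5):448–458, 1993.

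M. S. Paterson and M. N. Wegman. Linear unification. *J. Comput. Syst. Sci.*, 16(2):158–167, 1978.

G. D. Plotkin. A note on inductive generalization. *Machine Intelligence*, 5:153–163, 1970.

E. Y. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.

M. Wakatsuki and E. Tomita. A fast algorithm for checking the inclusion for very simple deterministic pushdown automata. *IEICE Trans. Inf. Syst.*, E76-D(10), 1993.
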